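\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Fb}{\check{\mathcal{F}}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{An Elimination Approach to Belief Propagation\\ and Bethe Free Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof that the critical points of Bethe free energy
are the fixed points of Belief Propagation, in the form established by Peltre:
the regions are any family closed under intersection, and counting numbers may vanish.
The messages are constructed in one pass through the regions, from the smallest
to the largest. No Lagrange multipliers, Möbius inversion or interaction
decomposition are needed. The same pass shows that total energy is a complete
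invariant of message passing.
\end{abstract}

\section*{Introduction}

The marginals of a large Gibbs distribution are commonly estimated in one of two ways.
One may look for critical points of a local approximation of free energy, after
Bethe \cite{Bethe} and Kikuchi \cite{Kikuchi}, or let regions of variables exchange
messages until their beliefs agree, after Gallager \cite{Gallager} and Pearl \cite{Pearl}.
Yedidia, Freeman and Weiss \cite{YFW} discovered that the two problems have the same solutions.

Peltre \cite{Peltre-19} pointed out that their argument runs into trouble when one of
the counting numbers $c_\alpha$ weighting the regions is zero, and gave a proof
covering that case. His results say that, for a hamiltonian field $H$ and a consistent
family $p$ of positive local distributions, three conditions are equivalent:
\begin{itemize}
\item[(i)] $p$ is critical for the Bethe free energy among consistent families,
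\item[(ii)] $\prod_\alpha p_\alpha^{c_\alpha}$ is proportional to the global Boltzmann weight,
\item[(iii)] $p$ is the family of beliefs defined by $H$ and some choice of messages.
\end{itemize}
The equivalence of (i) and (iii) is his main theorem \cite[Theorems 3 and 5]{Peltre-19}.
Condition (ii) is his complete conserved quantity \cite[Theorems 2 and 4]{Peltre-19}.
This note proves the cycle (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i)
from the definitions.

Peltre's proof has three ingredients. Linear duality turns the consistency constraints
into Lagrange multipliers, Möbius inversion passes from hamiltonians to potentials,
and the interaction decomposition is used to compute a homology group which relates
the two. His later accounts \cite{Peltre-22,Peltre-23} rely on the same tools.
The simplest earlier proof of (i) $\Leftrightarrow$ (iii) known to us is obtained by
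specialising a theorem of Sergeant-Perthuis \cite[Theorem 2.1]{SP}.
It needs only the first two ingredients: the differential of the free energy is
Möbius-inverted, and the exact sequence defining consistency is then dualised to show
that messages exist. That argument is already short, and it applies to arbitrary
finite posets, which ours does not. On the other hand, it does not show that (ii) implies
the other two conditions.\footnote{
    This implication is false without closure under intersection.
    Take the regions $\emptyset$, $\{1,2\}$, $\{2,3\}$ with hamiltonians
    $0$, $g(x_2)$, $-g(x_2)$, where $g$ is not constant. The uniform distributions
    satisfy (ii), but not (iii), because all messages are constants.
}

The proof below uses none of the three ingredients. It has a single induction,
triangular like the one behind Möbius inversion, but producing the messages themselves,
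so that no duality step remains. Regions are treated by increasing size.
A region contained in another receives a message, which can be chosen to give it any
belief we like. A maximal region receives none, but its counting number is $1$,
so that (ii) can be solved for its belief. Vanishing counting numbers are therefore
harmless. Nor do we need to describe the linear forms that vanish on consistent
variations, since (ii) follows from (i) by moving towards deterministic states.

The statements are those of \cite{YFW,Peltre-19}, and our contribution is this
induction. Two older ideas enter the proof. The first is that messages only
reparametrise the energy, as stressed by Wainwright, Jaakkola and Willsky \cite{WJW};
for factor graphs, proposition 1 below may be found in Werner \cite{Werner}.
The second is to freeze variables at a reference configuration, as in the classical
proofs of the Hammersley--Clifford theorem \cite{Grimmett,Besag}.

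Section 1 fixes notation and carries out the elimination.
The main theorem is deduced in section 2.1 and restated for the algorithm in section 2.2.
Section 2.3 recovers Peltre's homology theorem as a by-product.

\section{Fluxes and Total Energy}

\subsection{Local Fields}

\subsubsection{Regions.}

Let $\Omega$ be a finite set, and let $X$ be a family of subsets of $\Omega$, called
regions, which contains $\emptyset$ and is closed under intersection.
The counting numbers $c_\gamma$ are the integers determined, from the largest
regions down, by:\footnote{
    They are called right Möbius numbers in \cite{Peltre-19}.
}
\begin{equation} \label{count}
\sum_{\gamma \supseteq \alpha} c_\gamma = 1 \qquad \text{for every } \alpha \in X.
\end{equation}
In particular $c_\alpha = 1$ when $\alpha$ is maximal, and the case $\alpha = \emptyset$
gives $\sum_\gamma c_\gamma = 1$.

\subsubsection{Observables and Fluxes.}

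Each variable $i \in \Omega$ ranges over a non-empty finite set $E_i$.
For $\alpha \subseteq \Omega$, put $E_\alpha = \prod_{i \in \alpha} E_i$ and let $A_\alpha$
be the space of real functions of $x \in E_\Omega$ that depend only on $x_\alpha \in E_\alpha$.
A \emph{field} is a family $V = (V_\alpha)_{\alpha \in X}$ with $V_\alpha \in A_\alpha$,
and $\R_0(X)$ is the space of fields whose components are constant functions.
A \emph{flux} is a family $\varphi = (\varphi_{\alpha\beta})$, indexed by the pairs of
regions $\alpha \supsetneq \beta$, with $\varphi_{\alpha\beta} \in A_\beta$.
The two operators needed to state the theorem are:
\[
(\partial \varphi)_\beta = \sum_{\alpha \supsetneq \beta} \varphi_{\alpha\beta}
- \sum_{\gamma \subsetneq \beta} \varphi_{\beta\gamma},
\qquad
(\zeta u)_\gamma = \sum_{\beta \subseteq \gamma} u_\beta .
\]
We write $B$ for the vector space of all fields of the form $\zeta \partial \varphi$.

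For $f \in A_\alpha$, let $f\chi^\alpha$ be the field equal to $f$ on the regions containing
$\alpha$ and to $0$ on the others, so that $\zeta u = \sum_\alpha u_\alpha \chi^\alpha$.
In $\partial\varphi$, the term $\varphi_{\alpha\beta}$ is added at $\beta$ and subtracted
at $\alpha$. Hence:
\begin{equation} \label{flux}
\zeta \partial \varphi = \sum_{\alpha \supsetneq \beta}
\varphi_{\alpha\beta} \, (\chi^\beta - \chi^\alpha).
\end{equation}
It follows that for any two regions $\alpha$ and $\beta$:
\begin{equation} \label{move}
f \, (\chi^\alpha - \chi^\beta) \in B \qquad \text{whenever } f \in A_{\alpha \cap \beta},
\end{equation}
since this field equals
$f(\chi^{\alpha\cap\beta} - \chi^\beta) - f(\chi^{\alpha\cap\beta} - \chi^\alpha)$
and $\alpha \cap \beta$ is a region.

\subsubsection{Consistent States.}

A family $q = (q_\alpha)_{\alpha \in X}$ of probability distributions on the sets $E_\alpha$
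is \emph{consistent} if $q_\beta$ equals the marginal $\Sigma^{\beta\alpha}(q_\alpha)$ of
$q_\alpha$ on $E_\beta$ for all $\beta \subseteq \alpha$.
Let $\bar\Gamma$ be the set of consistent families, and $\Gamma$ the subset of strictly
positive ones. Each configuration $x \in E_\Omega$ gives a deterministic state
$\delta_x = (\delta_{x_\alpha})_{\alpha \in X}$ in $\bar\Gamma$.

\subsection{Conservation of Energy}

\subsubsection{Invariance.}

The total energy of a field $V$, and its mean energy in a state $q \in \bar\Gamma$, are:
\[
V_{\rm tot} = \sum_{\gamma \in X} c_\gamma V_\gamma \in A_\Omega,
\qquad
\U(q, V) = \sum_{\gamma \in X} c_\gamma \, \E_{q_\gamma}[V_\gamma] .
\]
They are related by $V_{\rm tot}(x) = \U(\delta_x, V)$.

\begin{prop}
If $W \in B$, then $\U(q, W) = 0$ for every $q \in \bar\Gamma$.
In particular $W_{\rm tot} = 0$.
\end{prop}

\begin{proof}
By \eqref{flux} we may assume $W = f(\chi^\beta - \chi^\alpha)$, with
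$\beta \subsetneq \alpha$ and $f \in A_\beta$.
Consistency gives $\E_{q_\gamma}[f] = \E_{q_\beta}[f]$ for all $\gamma \supseteq \beta$,
so $\U(q,W) = \E_{q_\beta}[f] \cdot (1 - 1)$ by \eqref{count}.
\end{proof}

\subsubsection{Elimination.}

The converse is the only step of the proof that requires an idea.

\begin{thm}
Every field $V$ with $V_{\rm tot} = 0$ belongs to $B$.
\end{thm}

\begin{proof}
List the regions by non-decreasing size, and write $\beta \succ \alpha$ when $\beta$ comes
after $\alpha$. We cancel the components of $V$ in this order by subtracting elements of $B$,
which preserves $V_{\rm tot} = 0$ by proposition 1.

Suppose that $V$ vanishes on the regions before $\alpha$. We claim that:
\[
V_\alpha = \sum_{\beta \succ \alpha} f_\beta
\qquad \text{for some } f_\beta \in A_{\alpha \cap \beta} .
\]
If some region $\beta$ strictly contains $\alpha$, the single term $f_\beta = V_\alpha$ will do.
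Otherwise $c_\alpha = 1$, and $V_{\rm tot} = 0$ reads
$V_\alpha = - \sum_{\beta \succ \alpha} c_\beta V_\beta$.
Give fixed values to the variables outside $\alpha$. This leaves $V_\alpha$ unchanged
and turns each $-c_\beta V_\beta$ into a function $f_\beta \in A_{\alpha\cap\beta}$,
which proves the claim.

By \eqref{move}, the field $W = \sum_{\beta \succ \alpha} f_\beta \, (\chi^\alpha - \chi^\beta)$
lies in $B$. As no region contains a later one, $W$ vanishes before $\alpha$ and
$W_\alpha = V_\alpha$. Thus $V - W$ vanishes up to and including $\alpha$.
After the last region we are left with the zero field, so the original field was in $B$.
\end{proof}

\section{Applications}

\subsection{The Variational Problem}

\subsubsection{Free Energy.}

Fix an arbitrary field $H$ of local hamiltonians. With $S$ denoting Shannon entropy,
the Bethe free energy of $p \in \Gamma$ is:
\[
\Fb^H(p) = \sum_{\gamma \in X} c_\gamma \big( \E_{p_\gamma}[H_\gamma] - S(p_\gamma) \big)
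= \U(p, H + \ln p).
\]
The set $\Gamma$ is open in the affine space defined by normalisation and consistency,
and this space contains $\bar\Gamma$. So $p$ is critical for $\Fb^H$ on $\Gamma$ exactly
when the derivative at $p$ vanishes in each direction $q - p$ with $q \in \bar\Gamma$.

\subsubsection{Critical Points.}

The equivalence of (i) and (iii) in the next statement is \cite[Theorem 3]{Peltre-19}.

\begin{thm}
For every $p \in \Gamma$, the following are equivalent:
\begin{itemize}
\item[\rm (i)] $p$ is a critical point of $\Fb^H$ on $\Gamma$,
\item[\rm (ii)] $\prod_{\gamma} p_\gamma^{c_\gamma}$ is proportional to
    $\e^{-H_{\rm tot}}$ on $E_\Omega$,
\item[\rm (iii)] $-\ln p = H + \zeta \partial \varphi + \lambda$ for some flux $\varphi$
    and some $\lambda \in \R_0(X)$.
\end{itemize}
\end{thm}

\begin{proof}
Put $V = -\ln p - H$. Then (ii) says that $V_{\rm tot}$ is constant, and (iii) that
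$V \in B + \R_0(X)$. Since $(s \ln s)' = \ln s + 1$ and each $q_\gamma - p_\gamma$ has
total mass zero, we have for all $q \in \bar\Gamma$:
\[
\frac{d}{dt}\Big|_{t = 0} \Fb^H\big(p + t(q - p)\big) = \U(p, V) - \U(q, V).
\]
So (i) says that $\U(\,\cdot\,, V)$ is constant on $\bar\Gamma$.

(i) $\Rightarrow$ (ii). We have $V_{\rm tot}(x) = \U(\delta_x, V)$.

(ii) $\Rightarrow$ (iii). Subtract the constant $V_{\rm tot}$ from every component of $V$.
As $\sum_\gamma c_\gamma = 1$, the resulting field has total energy zero,
and lies in $B$ by theorem 1.

(iii) $\Rightarrow$ (i). Proposition 1 gives $\U(q, V) = \sum_\gamma c_\gamma \lambda_\gamma$,
which does not depend on $q$.
\end{proof}

\subsection{Equilibria of Belief Propagation}

\subsubsection{Messages and Beliefs.}

Messages are strictly positive functions $m_{\alpha\beta} \in A_\beta$, one for each pair
$\alpha \supsetneq \beta$. Belief Propagation forms the beliefs $q_\gamma$ and updates
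the messages by:
\[
q_\gamma = \frac{1}{Z_\gamma} \, \e^{-H_\gamma}
\prod_{\substack{\alpha \supsetneq \beta \\ \beta \subseteq \gamma,\ \alpha \not\subseteq \gamma}}
m_{\alpha\beta},
\qquad
m_{\alpha\beta} \leftarrow m_{\alpha\beta} \cdot
\frac{\Sigma^{\beta\alpha}(q_\alpha)}{q_\beta},
\]
where $Z_\gamma$ normalises $q_\gamma$. The update leaves the messages unchanged exactly
when $q$ is consistent. As in \cite{Peltre-19}, the family $q$ is then called a fixed point.

\subsubsection{Fixed Points.}

We obtain \cite[Theorem 5]{Peltre-19} by taking logarithms.

\begin{thm}
For every hamiltonian field $H$, the fixed points of Belief Propagation are precisely
the critical points of $\Fb^H$ on $\Gamma$.
\end{thm}

\begin{proof}
Write $m = \e^{-\varphi}$. For $\alpha \supsetneq \beta$, the difference
$\chi^\beta - \chi^\alpha$ equals $1$ on the regions that contain $\beta$ but not $\alpha$,
and $0$ elsewhere. By \eqref{flux}, the definition of beliefs thus reads
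$-\ln q = H + \zeta\partial\varphi + \ln Z$.
The fixed points are therefore the elements of $\Gamma$ satisfying (iii),
and theorem 2 applies.
\end{proof}

The same formula and proposition 1 show that the unnormalised beliefs satisfy
$\prod_\gamma (Z_\gamma q_\gamma)^{c_\gamma} = \e^{-H_{\rm tot}}$ whatever the messages,
which is the conservation law of \cite[Theorem 4]{Peltre-19}.

The proof also computes messages for a given critical point $p$.
Elimination only substitutes values and forms integer combinations, so each value of
each message it produces is a product of integer powers of the numbers
$p_\gamma(x_\gamma) \, \e^{H_\gamma(x_\gamma)}$.

\subsection{Homology in Degree Zero}

\subsubsection{Boundaries.}

Nothing above depends on this last section. We include it to show that the
homological results on which \cite{Peltre-19} is built are not lost.

\begin{corollary}
A field $u$ is of the form $\partial\varphi$ if and only if $\sum_\alpha u_\alpha = 0$
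in $A_\Omega$.
\end{corollary}

\begin{proof}
By \eqref{count} we have $(\zeta u)_{\rm tot} = \sum_\alpha u_\alpha$.
By proposition 1 and theorem 1, this sum vanishes if and only if
$\zeta u = \zeta\partial\varphi$ for some $\varphi$.
Finally $\zeta$ is injective, since $\zeta w$ agrees with $w$ on a smallest region
where $w$ is non-zero.
\end{proof}

In particular $u$ and $(c_\gamma (\zeta u)_\gamma)_{\gamma \in X}$, having the same sum,
differ by a boundary. This gives \cite[Corollary 2]{Peltre-19}.

\subsubsection{Interaction Subspaces.}

For each region $\alpha$, choose a complement $I_\alpha$ of
$\sum_{\beta \subsetneq \alpha} A_\beta$ in $A_\alpha$, the sum running over regions.
By induction on size, $A_\alpha = \sum_{\beta \subseteq \alpha} I_\beta$.

The spaces $I_\beta$ are moreover independent. Suppose that $\sum_\beta z_\beta = 0$ with
$z_\beta \in I_\beta$ not all zero, and let $\alpha$ be a largest region with
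$z_\alpha \neq 0$. Giving fixed values to the variables outside $\alpha$ expresses
$z_\alpha$ as a sum of elements of spaces $A_{\alpha \cap \beta}$ with
$\alpha \cap \beta \subsetneq \alpha$, which contradicts the choice of $I_\alpha$.

We may therefore let $P(u) \in \bigoplus_\beta I_\beta$ be the family of components of
$\sum_\alpha u_\alpha$. The map $P$ is surjective, and by corollary 1 its kernel is the image
of $\partial$. It thus induces an isomorphism
\[
\Big( \bigoplus_{\alpha \in X} A_\alpha \Big) \Big/ \operatorname{Im} \partial
\; \simeq \; \bigoplus_{\beta \in X} I_\beta ,
\]
which is \cite[Theorem 2]{Peltre-19}.

\end{document}
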